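\documentclass[11pt]{amsart}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\ensuremath{\mathbf{E}}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title[A simple parallel algorithm for the LLL via geometric ranks]{A simple parallel algorithm for the variable Lov\'{a}sz Local Lemma via geometric ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haeupler \& Harris (2015) gave a fast randomized parallel algorithm for the variable form of the Lov\'{a}sz Local Lemma (LLL). It enumerates all witness DAGs compatible with a resampling table and then computes a maximal independent set among them.

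We give a short, self-contained proof of their theorem which needs neither step. Suppose that $m$ bad events on $n$ independent variables satisfy the Shearer criterion with slack $\epsilon \in (0,1]$, and that the true events can be listed in $O(\log mn)$ time with $\poly(m,n)$ processors. We find an assignment avoiding all the events, with high probability, in $O(\epsilon^{-1} \log n \log (mn) \log\log (mn))$ time on an EREW PRAM with $\poly(m,n)$ processors. The algorithm is that of Moser \& Tardos, with the events to be resampled chosen greedily by geometrically distributed ranks.
\end{abstract}

\maketitle

\section{Introduction}
The Lov\'{a}sz Local Lemma (LLL) \cite{lll} gives conditions under which a family of unlikely events can all be avoided at once. We work in its variable setting. There are $n \geq 2$ independent discrete variables $X_1, \dots, X_n$ and a set $\mathcal B$ of $m$ \emph{bad events}. Each $B \in \mathcal B$ has probability $p(B)$ and is determined by a nonempty set of variables $S_B \subseteq [n]$. We write $B \sim B'$ if $S_B \cap S_{B'} \neq \emptyset$, so that in particular $B \sim B$. On distinct events this relation defines the \emph{dependency graph}, and we call a set of events \emph{independent} if it is an independent set of that graph. For $I \subseteq \mathcal B$ we put
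$$
S_I = \bigcup_{B \in I} S_B, \qquad N(I) = \{ A \in \mathcal B : A \sim B \text{ for some } B \in I \}.
$$

Moser \& Tardos \cite{mt} showed how to find an assignment avoiding $\mathcal B$ by redrawing the variables of true events. Their method has the following form; each iteration of the loop is a \emph{round}.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Sample $X_1, \dots, X_n$.
\While{some bad event is true}
\State Select an independent set $I$ of true bad events.
\State Sample the variables in $S_I$ afresh.
\EndWhile
\end{algorithmic}
\caption{Resampling in rounds}
\label{alg:mt}
\end{algorithm}

To run this on an EREW (exclusive-read exclusive-write) PRAM, one needs a \emph{Bad-Event Checker}, that is, an EREW routine which lists the events true on a given assignment. As usual, we assume that the sets $S_B$ are given and that a variable can be sampled in $O(\log mn)$ time. We write \emph{whp} for ``with probability at least $1 - n^{-c}$'', where $c$ is any fixed positive constant, and $\tilde O(t)$ for $t (\log t)^{O(1)}$. Logarithms in complexity bounds are taken to be at least $1$.

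\subsection{Earlier parallel algorithms}
Moser \& Tardos took $I$ to be a maximal independent set (MIS) of the true events. With some slack in the LLL criterion, logarithmically many rounds suffice. However, Luby's MIS algorithm \cite{luby} spends $O(\log^2 m)$ EREW time on each round. Haeupler \& Harris saved a logarithmic factor, and their main result is the following. (The Shearer criterion is recalled in Section~\ref{sec:shearer}.)

\begin{theorem}[{\cite[Theorem 4.10]{hh}}]
\label{thm:hh}
Assume the Shearer criterion with $\epsilon$-slack, where $0 < \epsilon \leq 1$, and a Bad-Event Checker running in $O(\log mn)$ time on $\poly(m,n)$ processors. Then an EREW PRAM can find an assignment avoiding $\mathcal B$ whp in $\tilde O(\epsilon^{-1} \log n \log (W' n))$ time with $(W' n/\epsilon)^{O(1)}$ processors.
\end{theorem}

Here $W'$ is a weighted count of \emph{witness DAGs}, which record possible histories of a resampling. We only need to know that $W' \geq m$; this holds because each one-node DAG contributes $1$.

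The proof in \cite{hh} develops a calculus of prefixes, consistency and merging for witness DAGs. It uses this to enumerate all ``collectible'' DAGs compatible with the random choices, runs Luby's algorithm on a conflict graph of DAGs, and decodes an assignment from the result. The later deterministic algorithms of Harris \cite{harris} also rest on collectible DAGs.

A second proof became available when Ghaffari \& Haeupler \cite{gh} showed that an MIS of an $m$-vertex graph can be found, with high probability, in $O(\log m)$ EREW time. Together with the $O(\epsilon^{-1} \log n)$ bound on the number of rounds in \cite{hh}, this gives Theorem~\ref{thm:hh}. The difficulty then lies in the MIS theorem, which improved a bound that had stood for 35 years.

In the distributed setting, Chung, Pettie \& Su \cite{cps} observed that maximality is more than is needed. Under the symmetric criterion, they resample a \emph{weak MIS}: a random independent set which fails to dominate each given vertex with probability at most $1/\poly(d)$, where $d$ is the dependency degree. Ghaffari \cite{ghaffari} computed one in $O(\log d)$ distributed rounds. Simulated directly, this costs $O(\log^2 d)$ EREW time, which saves nothing when $d$ is polynomial in $m$. The recent $\poly(\log \log m)$-round distributed algorithm of Flin et al.\ \cite{flin} assumes the much stronger condition $p(B) < d^{-1000}$.

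\subsection{Overview of the proof}
We prove the following statement, which implies Theorem~\ref{thm:hh}.

\begin{theorem}
\label{thm:main}
Assume the Shearer criterion with $\epsilon$-slack, where $0 < \epsilon \leq 1$, and a Bad-Event Checker running in $O(\log mn)$ time on $\poly(m,n)$ processors. Then Algorithm~\ref{alg:mt} has an EREW implementation with $\poly(m,n)$ processors which finds an assignment avoiding $\mathcal B$ whp in time
$$
O\bigl(\epsilon^{-1} \log n \, \log (mn) \log \log (mn)\bigr).
$$
\end{theorem}

The main point is to ask much less of the set $I$. Say that $I$ \emph{dominates} a vertex if it contains that vertex or one of its neighbors. We borrow the term of \cite{cps} for the following weaker requirement.

\begin{definition}[Weak MIS]
A random independent set of a graph is a \emph{weak MIS} if it dominates each vertex with probability at least $1/3$.
\end{definition}

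Nothing is required of the joint behavior of different vertices. In Section~\ref{sec:rounds}, we show that resampling a weak MIS shrinks a potential function by a factor $1 - \epsilon/12$ in expectation, so that $O(\epsilon^{-1} \log n)$ rounds still suffice. In Section~\ref{sec:mis}, we obtain a weak MIS by running the greedy algorithm on geometric ranks and discarding ties. Its correctness follows by raising one rank by one. It is fast because a short range of ranks only involves a graph of low degree, in which EREW communication is cheap. Section~\ref{sec:final} combines the two parts.

The algorithm never constructs a witness, and the analysis never merges two of them. The proof of Theorem~\ref{thm:main} quotes no result about the LLL or about MIS algorithms. Its only imported tools are parallel broadcast and prefix sums.

Our contribution is the proof, and not a new complexity bound. The route through \cite{gh}, which is the closest to ours, gives Theorem~\ref{thm:main} without the $\log \log$ factor. The analysis in \cite{hh} also avoids that factor when $\epsilon$ is constant and $W' = \poly(n)$; the $\tilde O$ in Theorem~\ref{thm:hh} absorbs it. We do not treat the separate derandomization and concentration results of \cite{hh}. Borrowed ideas are credited where they are used.

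\subsection{The Shearer criterion}
\label{sec:shearer}
For $q : \mathcal B \to [0, \infty)$ and $I \subseteq \mathcal B$, write $q^I = \prod_{B \in I} q(B)$ and
$$
Q(I, q) = \sum_{\substack{K \supseteq I \\ K \text{ independent}}} (-1)^{|K| - |I|} q^K.
$$
The vector $q$ satisfies the \emph{Shearer criterion} \cite{shearer} if $Q(\emptyset, q) > 0$ and $Q(I, q) \geq 0$ for all $I$. From now on we assume the criterion \emph{with $\epsilon$-slack}, meaning that $(1+\epsilon) p$ satisfies it, for some $0 < \epsilon \leq 1$.

The criterion is preserved when $q$ decreases. Indeed, multiplying one coordinate $q(B)$ by $\theta \in [0,1]$ turns $Q(I,q)$ into $\theta Q(I,q)$ if $B \in I$, and into $Q(I,q) + (1 - \theta) Q(I \cup \{B\},q)$ otherwise.

\section{Witnesses and a potential function}
\label{sec:rounds}
Following \cite{mt}, the analysis draws all samples in advance. The \emph{resampling table} $R$ has independent entries $R(i,j)$ for $i \in [n]$ and $j \geq 0$, where $R(i,j)$ is distributed as $X_i$. The current assignment is $R(\cdot, 0)$. As in \cite{harris}, we regard resampling $I$ as replacing $R$ by the shifted table $R + I$, where
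$$
(R+I)(i,j) = \begin{cases} R(i,j+1) & \text{if $i \in S_I$,} \\ R(i,j) & \text{otherwise.} \end{cases}
$$

\subsection{Witnesses and their total weight}
We use the stable set sequences of Kolipaka \& Szegedy \cite{ks}.

\begin{definition}[Witness]
A \emph{witness} is a sequence $\tau = (I_1, \dots, I_h)$, $h \geq 1$, of nonempty independent sets, called \emph{levels}, with $|I_1| = 1$ and $I_{k+1} \subseteq N(I_k)$ for $k < h$. Its \emph{nodes} are the pairs $(B,k)$ with $B \in I_k$, and $|\tau|$ is the number of nodes.

For each $i \in S_B$, the node $(B,k)$ \emph{reads} the entry $R(i,j)$, where $j$ is the number of indices $\ell > k$ with $i \in S_{I_\ell}$. We let $\Gamma(R)$ be the set of witnesses in which the event of every node is true on the values that the node reads.
\end{definition}

Two facts are immediate. If $\tau \in \Gamma(R)$, then the events in its last level are currently true. Conversely, if $B$ is currently true, then the one-node witness $(\{B\})$ lies in $\Gamma(R)$. Now set
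$$
\lambda = 1 + \epsilon/3, \qquad F(R) = \sum_{\tau \in \Gamma(R)} \lambda^{|\tau|}.
$$
The next estimate is known, and we include its proof. The first half follows \cite{ks, hv}, and the second half follows \cite{hh}.

\begin{proposition}
\label{prop:weight}
For a random table $R$, we have $\bE[F(R)] \leq 3n/\epsilon$.
\end{proposition}
\begin{proof}
Put $q = \lambda p$, and give a sequence $(I_1, \dots, I_h)$ the weight $q^{I_1} \cdots q^{I_h}$. Distinct nodes of a witness read disjoint sets of entries, so $\bE[F(R)]$ is the total weight of all witnesses.

For an independent set $I$, we have
\begin{equation}
\label{eq:rec}
Q(I,q) \ = \ q^I \sum_{\substack{K \text{ independent} \\ K \cap N(I) = \emptyset}} (-1)^{|K|} q^K \ = \ q^I \sum_{\substack{J \subseteq N(I) \\ J \text{ independent}}} Q(J,q).
\end{equation}
The second equality holds because $\sum_{J \subseteq K \cap N(I)} (-1)^{|J|}$ vanishes unless $K \cap N(I) = \emptyset$. For $I \neq \emptyset$, let $\mu_h(I)$ be the total weight of the sequences of at most $h$ nonempty independent sets with $I_1 = I$ and $I_{k+1} \subseteq N(I_k)$, so that $\mu_0(I) = 0$. Set $\mu_h(\emptyset) = 1$. Then $\mu_{h+1}(I) = q^I \sum_J \mu_h(J)$, with $J$ ranging as in \eqref{eq:rec}. Since $q$ satisfies the Shearer criterion, induction on $h$ gives $\mu_h(I) \leq Q(I,q)/Q(\emptyset,q)$. Hence
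\begin{equation}
\label{eq:sum}
\bE[F(R)] \leq \sum_{B \in \mathcal B} \frac{Q(\{B\},q)}{Q(\emptyset,q)}.
\end{equation}

Fix a variable $i$, and obtain $q'$ from $q$ by multiplying $q(B)$ by $\lambda$ whenever $i \in S_B$. Then $q' \leq \lambda^2 p \leq (1+\epsilon) p$. An independent set has at most one event involving $i$, so
$$
0 < Q(\emptyset, q') = Q(\emptyset, q) - \frac{\epsilon}{3} \sum_{B :\, i \in S_B} Q(\{B\}, q).
$$
Thus the events involving $i$ contribute at most $3/\epsilon$ to \eqref{eq:sum}. Now sum over $i$.
\end{proof}

\subsection{The effect of one round}
Say that $I$ \emph{hits} a witness if some event of the witness lies in $N(I)$.

\begin{proposition}
\label{prop:step}
Let $I$ be an independent set of events true on $R(\cdot,0)$. There is an injection $\phi : \Gamma(R+I) \to \Gamma(R)$ such that $|\sigma| \leq |\phi(\sigma)|$, with strict inequality whenever $I$ hits $\phi(\sigma)$.
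\end{proposition}
\begin{proof}
Let $\sigma = (I_1, \dots, I_h)$. For each $A \in I$ that lies in some $N(I_k)$, take the largest such $k$ and add $A$ to level $k+1$, creating that level if $k = h$. Do this for all such $A$ simultaneously, and call the result $\phi(\sigma)$. It is a witness, since $I$ is independent and $A$ shares a variable with level $k$ of $\sigma$ but with no later level. If nothing is added, then $\phi(\sigma) = \sigma$ and $I$ does not hit it. This proves the claim about sizes.

Consider a variable $i$ involved in $\phi(\sigma)$. If $i \notin S_I$, the values read for $i$ are unchanged. If $i \in S_I$, then exactly one added node involves $i$, and it comes later than all other nodes involving $i$. It therefore reads $R(i,0)$, and an old node which read $(R+I)(i,j)$ now reads $R(i,j+1)$, the same value. As the events of $I$ are true on $R(\cdot,0)$, we get $\phi(\sigma) \in \Gamma(R)$.

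Finally, an event $A \in I$ was added exactly when it occurs in $\phi(\sigma)$, because $A \sim A$. The added node is its last occurrence. Deleting these nodes recovers $\sigma$, so $\phi$ is injective.
\end{proof}

\begin{theorem}
\label{thm:rounds}
Assume the Shearer criterion with $\epsilon$-slack, where $0 < \epsilon \leq 1$. Suppose that each round of Algorithm~\ref{alg:mt} uses fresh random bits to select a weak MIS of the dependency graph on the true events. Then, for each integer $t \geq 0$, the probability of more than $t$ rounds is at most $2n e^{-\epsilon t/12}$.
\end{theorem}
\begin{proof}
Let $\Phi(R) = F(R) + 4/\epsilon$ if some bad event is true on $R(\cdot,0)$, and let $\Phi(R) = 0$ otherwise. Condition on the entire table and on all earlier rounds. Let $R$ be the current table, and suppose that some event $B$ is true. Writing $[\,\cdot\,]$ for an indicator, Proposition~\ref{prop:step} gives
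$$
F(R+I) \leq \Bigl( \sum_{\tau \in \Gamma(R)} \lambda^{|\tau| - [I \text{ hits } \tau]} \Bigr) - [B \in N(I)].
$$
To justify the last term, note that if $B \in N(I)$, then the one-node witness $(\{B\})$ is hit. It is then not in the image of $\phi$, and its summand $\lambda^0 = 1$ may be dropped.

Every $\tau \in \Gamma(R)$ contains a true event, so it is hit with probability at least $1/3$. Also $\frac13 (1 - 1/\lambda) = \frac{\epsilon}{3(3+\epsilon)} \geq \frac{\epsilon}{12}$. Taking the expectation over $I$,
$$
\bE[\Phi(R+I)] \leq \Bigl(1 - \frac{\epsilon}{12}\Bigr) F(R) - \frac13 + \frac{4}{\epsilon} = \Bigl(1 - \frac{\epsilon}{12}\Bigr) \Phi(R).
$$
Once the algorithm stops, $\Phi$ stays $0$. By Proposition~\ref{prop:weight}, the expected value of $\Phi$ after $t$ rounds is therefore at most $e^{-\epsilon t/12} (3n+4)/\epsilon$. A further round requires $\Phi \geq 4/\epsilon$, and Markov's inequality finishes the proof.
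\end{proof}

\section{A parallel algorithm for weak MIS}
\label{sec:mis}
In this section, $G$ is an arbitrary graph on at most $m$ vertices.

\subsection{Greedy selection with ties}
Give each vertex $v$ an independent \emph{rank} $r(v)$, with $P(r(v) = k) = 2^{-k}$ for $k = 1, 2, \dots$.

\begin{definition}[Leaders and winners]
Going through the ranks in decreasing order, declare a vertex to be a \emph{leader} if no neighbor of strictly larger rank is a leader. A \emph{winner} is a leader with no neighboring leader.
\end{definition}

The leaders dominate every vertex, and the winners form an independent set. The next argument is modeled on Ta-Shma's proof of the Isolation Lemma \cite{tashma}.

\begin{proposition}
\label{prop:raise}
The winners dominate each vertex $v$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Let $C$ consist of $v$ and its neighbors. Given a ranking $r$, let $k$ be the largest rank of a leader in $C$, and let $u$ be the first leader of rank $k$ in $C$, in some fixed order. Form $r'$ by raising the rank of $u$ to $k+1$.

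This does not change which of the other vertices of rank above $k$ are leaders, since that is decided by the vertices of rank above $k+1$. None of these leaders is adjacent to $u$, as $u$ was a leader. None lies in $C$, by the choice of $k$. So under $r'$ the vertex $u$ is still a leader, and its neighbors of rank at most $k$ are not. Thus $u$ is a winner dominating $v$.

Moreover, under $r'$ the vertex $u$ is the unique leader of largest rank in $C$. So $r'$ determines $u$, and the map $r \mapsto r'$ is injective. Since $P(r') = P(r)/2$, its image has probability $1/2$.
\end{proof}

\subsection{Short ranges of ranks are sparse}
For integers $0 \leq a < b$, let $G(a,b)$ be the subgraph induced by the vertices which have rank in $(a,b]$ and have no neighboring leader of rank above $b$. It contains every leader with rank in $(a,b]$. The following is a version of the well-known degree reduction property of random greedy MIS; see \cite{bfs}, and \cite{dmp} for a form with a range of ranks.

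\begin{proposition}
\label{prop:sparse}
For any $D > 0$, the probability that $G(a,b)$ has a vertex of degree above $D$ is at most $m \exp(-2^{a-b-1} D)$.
\end{proposition}
\begin{proof}
Fix a vertex $v$ and condition on its rank, which we may assume lies in $(a,b]$. For each other vertex, reveal whether its rank lies in $(a,b+1]$, and if not, reveal the rank. This determines the leaders of rank above $b+1$. So it determines the set $U$ of neighbors of $v$ which have rank in $(a,b+1]$ and are adjacent to none of those leaders. All neighbors of $v$ in $G(a,b)$ belong to $U$.

Conditionally, the members of $U$ have rank $b+1$ independently, each with probability at least $2^{-(b+1)}/2^{-a}$. If one of them does, it is a leader, and then $v \notin G(a,b)$. So when $|U| > D$, the conditional probability that $v \in G(a,b)$ is at most $\exp(-2^{a-b-1} D)$. Now sum over $v$.
\end{proof}

\subsection{Computing the leaders}
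We find the leaders by repeatedly halving the range of ranks. Ghaffari \& Uitto \cite{gu} use a similar recursive sparsification for local computation algorithms. Below, $b - a$ is a power of two.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\If{$b = a+1$}
\State Mark every vertex of $H$.
\Else
\State Let $c = (a+b)/2$.
\State Restrict $H$ to its vertices of rank above $c$, giving $H_1$. Run $\textsc{Mark}(c,b,H_1)$.
\State Restrict $H$ to its vertices of rank at most $c$ with no marked neighbor in $H$, giving $H_2$.
\State Run $\textsc{Mark}(a,c,H_2)$.
\EndIf
\end{algorithmic}
\caption{$\textsc{Mark}(a,b,H)$}
\label{alg:mark}
\end{algorithm}

If $H = G(a,b)$, this marks exactly the leaders with rank in $(a,b]$. For $b = a+1$, that is the definition of a leader. Otherwise $H_1 = G(c,b)$, so by induction the first call marks the leaders with rank in $(c,b]$. Then $H_2 = G(a,c)$, and the second call marks the rest.

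\begin{theorem}
\label{thm:weak}
Given the adjacency matrix of a graph on at most $m$ vertices, an EREW PRAM with $O(m^2)$ processors can compute a weak MIS in $O(\log m \log \log m)$ time.
\end{theorem}
\begin{proof}
Let $L = O(\log m)$ be the least power of two with $2^L \geq 12 m$, and put $D_\ell = 2^{\ell+2} L$. Call the ranking \emph{good} if all ranks are at most $L$ and $G(a,b)$ has maximum degree at most $D_{b-a}$ for all $0 \leq a < b \leq L$. By Proposition~\ref{prop:sparse}, it fails to be good with probability at most
$$
m 2^{-L} + L^2 m e^{-2L} \leq 2 m 2^{-L} \leq 1/6.
$$

Sample the ranks, capping them at $L$, and run $\textsc{Mark}(0,L,G)$. In a call with $b - a = \ell$, store the adjacency list of each vertex in an array of length $\min(m, D_\ell)$, truncating any list that does not fit. Finally, use the full adjacency matrix to output the marked vertices with no marked neighbor in $G$. The output is always independent. For a good ranking, nothing is capped or truncated and $G = G(0,L)$, so the output is the set of winners. By Proposition~\ref{prop:raise}, each vertex is dominated with probability at least $1/2 - 1/6 = 1/3$.

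It remains to bound the time. Give each vertex $m$ processors, one for each possible position in its list. Reserve a memory cell for each ordered pair $(u,v)$, through which $u$ sends bits to $v$ without access conflicts. To form $H_1$ and $H_2$, each vertex performs a constant number of the following operations on its own list: broadcast a bit along it, exchange bits with the listed neighbors, take the OR of the bits received, and compact the surviving entries into a new array by prefix sums. Each operation takes $O(\log D_\ell) = O(\ell + \log L)$ time. We allot this time in advance, and vertices outside $H$ wait. All processors thus follow one fixed timetable, and the recursion needs no global communication.

For each $\ell = 1, 2, 4, \dots, L$, there are $L/\ell$ calls with $b - a = \ell$. So the recursion takes time
$$
\sum_{\ell = 1, 2, 4, \dots, L} \frac{L}{\ell} \cdot O(\ell + \log L) = O(L \log L).
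$$
Sampling the ranks, building the initial lists and producing the output take $O(L)$ time.
\end{proof}

\section{The parallel algorithm for the LLL}
\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Build the adjacency matrix of the dependency graph from the sets $S_B$, in $O(\log mn)$ time with $O(m^2 n)$ processors. Then run Algorithm~\ref{alg:mt}, selecting $I$ by applying Theorem~\ref{thm:weak} to the subgraph on the true events. In each round, the selection takes $O(\log m \log \log m)$ time. Listing the true events, forming their subgraph and resampling $S_I$ take $O(\log mn)$ time with $\poly(m,n)$ processors. By Theorem~\ref{thm:rounds}, with probability at least $1 - n^{-c}$ there are at most $\lceil 12 \epsilon^{-1} \ln (2 n^{c+1}) \rceil$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hh}]
Let $t = \epsilon^{-1} \log n \log (W' n)$. As $W' \geq m$, the time in Theorem~\ref{thm:main} is $O(t \log t)$, and the number of processors is $(W' n)^{O(1)}$.
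\end{proof}

We also recover the symmetric form, which is \cite[Theorem 1.2]{hh}.

\begin{corollary}
Let $0 < \epsilon \leq 1$, and suppose that $|N(\{B\})| \leq d$ and $e \, p(B) \, d \, (1+\epsilon) \leq 1$ for every $B \in \mathcal B$. Given a Bad-Event Checker as in Theorem~\ref{thm:main}, an EREW PRAM can find an assignment avoiding $\mathcal B$ whp in $\tilde O(\epsilon^{-1} \log n \log (mn))$ time with $\poly(m,n)$ processors.
\end{corollary}
\begin{proof}
It is standard that, when $|N(\{B\})| \leq d$ for all $B$, every vector with entries at most $1/(ed)$ satisfies the Shearer criterion \cite{shearer, ks}. Apply this to $(1+\epsilon) p$ and use Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bfs} G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. \emph{Proc. SPAA} (2012). arXiv:1202.3205.

\bibitem{cps} K.-M. Chung, S. Pettie, H.-H. Su. Distributed algorithms for the Lov\'{a}sz local lemma and graph coloring. \emph{Distributed Computing} 30 (2017), 261--280.

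\bibitem{dmp} F. Dufoulon, W. K. Moses Jr., G. Pandurangan. Distributed MIS in $O(\log \log n)$ awake complexity. arXiv:2204.08359 (2022).

\bibitem{lll} P. Erd\H{o}s, L. Lov\'{a}sz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets} (1975), 609--627.

\bibitem{flin} M. Flin, M. Ghaffari, M. M. Halld\'{o}rsson, Y. Maus, A. Nolin. LOCAL LLL in $\poly(\log \log n)$ rounds. arXiv:2610.17133 (2026).

\bibitem{ghaffari} M. Ghaffari. An improved distributed algorithm for maximal independent set. \emph{Proc. SODA} (2016). arXiv:1506.05093.

\bibitem{gh} M. Ghaffari, B. Haeupler. A time-optimal randomized parallel algorithm for MIS. \emph{Proc. SODA} (2021), 2892--2903.

\bibitem{gu} M. Ghaffari, J. Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. \emph{Proc. SODA} (2019). arXiv:1807.06251.

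\bibitem{hh} B. Haeupler, D. G. Harris. Parallel algorithms and concentration bounds for the Lov\'{a}sz Local Lemma via witness DAGs. \emph{ACM Transactions on Algorithms} 13(4) (2017). arXiv:1509.06430.

\bibitem{harris} D. G. Harris. Deterministic algorithms for the Lov\'{a}sz Local Lemma: simpler, more general, and more parallel. arXiv:1909.08065 (2019).

\bibitem{hv} N. Harvey, J. Vondr\'{a}k. An algorithmic proof of the Lov\'{a}sz Local Lemma via resampling oracles. \emph{Proc. FOCS} (2015). arXiv:1504.02044.

\bibitem{ks} K. Kolipaka, M. Szegedy. Moser and Tardos meet Lov\'{a}sz. \emph{Proc. STOC} (2011), 235--244.

\bibitem{luby} M. Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM Journal on Computing} 15(4) (1986), 1036--1053.

\bibitem{mt} R. Moser, G. Tardos. A constructive proof of the general Lov\'{a}sz Local Lemma. \emph{Journal of the ACM} 57(2) (2010).

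\bibitem{shearer} J. B. Shearer. On a problem of Spencer. \emph{Combinatorica} 5 (1985), 241--245.

\bibitem{tashma} N. Ta-Shma. A simple proof of the Isolation Lemma. ECCC TR15-080 (2015).

\end{thebibliography}

\end{document}
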